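# Global Filters Cannot Help Both Patterns: Sharp Limits of Global and Node-wise Filtering in the Mixed CSBM

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. studied a contextual stochastic block model (CSBM) that mixes homophilic and heterophilic nodes. They showed that one low-pass filter with one particular classifier fails on the heterophilic nodes, and that node-wise filtering separates the classes when every node's pattern is known. We strengthen both statements.

Our main result determines, to a factor $1+o(1)$, the best weighted cross-entropy that global polynomial filters with linear classifiers can reach on the two patterns. It allows arbitrary coefficients up to logarithmic order, and any order if the remaining coefficients are polynomially bounded. No such filter improves on the raw features for both patterns at once, and filters of logarithmic order leave the separability threshold of the raw features unchanged. We then give a gate that uses neither labels nor patterns. With it, node-wise filtering succeeds at logarithmic degree, down to the information-theoretic threshold.

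## 1 Introduction

A spectral graph neural network applies a filter to the node features and classifies the result. Low-pass filters suit graphs whose edges join nodes of the same class, and high-pass filters suit graphs whose edges join different classes. Learnable polynomial filters [5, 6] adapt to either case, but they treat all nodes alike, although real graphs contain nodes of both kinds [2].

Han et al. [1, Theorem 1] examined this issue in a mixed version of the CSBM [4]. They proved that the one-hop low-pass filter, followed by a classifier tuned to the homophilic nodes, has a large loss on the heterophilic nodes. They also proved that assigning a low-pass or high-pass filter according to each node's true pattern gives linear separability. Two questions remain. Could a better global filter succeed as well? Can node-wise filtering succeed when the patterns are hidden?

A small example shows what is at stake. A homophilic node of class $+1$ and a heterophilic node of class $-1$ both point mostly to class $+1$. Averaging over neighbors pushes their scores in the same direction, which helps one and hurts the other. This concerns only the expected graph, however. A trained filter of high order can cancel the expected part and amplify the random remainder, and the remainder also depends on the labels. A lower bound for all filters has to control it.

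**Present work.** We show that the remainder is of no use to a global filter, even one chosen after seeing all the labels. The optimization over filters and classifiers reduces to a convex problem in two scalar variables (Theorem 1). This gives the exact trade-off between the two patterns and the sharp separability threshold for global filters. We then remove the oracle from the node-wise result, lower its degree requirement from $\omega(\log^2 n)$ to order $\log n$, and drop its condition on the distance between the class means (Theorem 2).

## 2 Preliminary

This section sets up the model and states the main theorem.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $M_i$ for the $i$-th row of $M$, $t_\pm=\max(\pm t,0)$, and $\Phi$ for the standard normal distribution function. An event holds w.h.p. if its probability tends to one as $n\to\infty$.

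**Global filters.** Let $A=(a_{ij})$ be the adjacency matrix, $d_i=\sum_j a_{ij}$, $D=\mathrm{diag}(d_i)$, and $X\in\mathbb R^{n\times d}$ the feature matrix. As in the proof in [1], the low-pass operator is $S=D^{-1}A$. A *global score* is a finite sum
$$z=b\mathbf 1+\sum_{k\ge0}S^kXw_k,\qquad b\in\mathbb R,\quad w_k\in\mathbb R^d .$$
Its order is the largest $k$ with $w_k\neq0$. This covers every polynomial in the Laplacian $I-S$ followed by a linear classifier, and it allows a different polynomial for each feature. Let $\mathcal Z_K$ be the set of global scores with
$$\sum_{k>K}\|w_k\|\le\Delta^{K/4},$$
where $\Delta$ is the expected degree. There is no restriction on $b,w_0,\dots,w_K$ or on the order.

### 2.1 Structural Patterns in the Mixed CSBM

**Definition 1** (mixed CSBM [1, 2]). Each node independently receives a uniform label $y_i\in\{\pm1\}$. Independently of this it receives a pattern $h_i\in\{0,1\}$, with probabilities $P_0=P$ and $P_1=1-P$. Put $H_h=\{i:h_i=h\}$. Given the labels and patterns, the following variables are independent.

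- $X_i\sim N(\nu,I/d)$ if $y_i=1$, and $X_i\sim N(\mu,I/d)$ if $y_i=-1$.
- For all $i,j\in[n]$, $a_{ij}\sim\mathrm{Ber}(p_{h_i})$ if $y_i=y_j$, and $a_{ij}\sim\mathrm{Ber}(q_{h_i})$ otherwise.

Here $p_0>q_0$, $p_1<q_1$ and $p_0+q_0=p_1+q_1$.

In [1] the law of $a_{ij}$ is set by the pattern of $i$ alone, so we take the graph to be directed. The same row-wise rule is written out in [3]. We use the parameters
$$\rho=\frac{p_0+q_0}{2},\quad \Delta=n\rho,\quad \gamma_h=\frac{p_h-q_h}{p_h+q_h},\quad s=\frac{\sqrt d\,\|\nu-\mu\|}{2},\quad N=\frac nd .$$

**Standing assumptions.** The numbers $P\in(0,1)$, $-1<\gamma_1<0<\gamma_0<1$ and $\kappa>0$ are fixed. All edge probabilities are at most $1-\kappa$, and
$$\Delta\ge(1+\kappa)\log n,\qquad N\to\infty .$$
For comparison, the assumptions of [1] include $\Delta=\omega(\log^2n)$, $s^2\Delta=\omega(\log^2 n)$ and $N=\omega(\log d)$.

### 2.2 Analysis of Global Filters

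Let $\ell(v)=\log(1+e^{-v})$. The cross-entropy of a score $z$ on a node set $H$ is $L(H,z)=|H|^{-1}\sum_{i\in H}\ell(y_iz_i)$. For weights $\alpha_0,\alpha_1>0$ with sum one, and $m\sim N(s,1)$, define
$$L_\alpha(z)=\sum_{h}\alpha_hL(H_h,z),\qquad \Lambda_\alpha=\min_{t,a\in\mathbb R}\sum_h\alpha_h\,\mathbb E\,\ell(tm+a\gamma_h),\qquad \Lambda_{\rm raw}=\mathbb E\,\ell(2sm).$$
The number $\Lambda_{\rm raw}$ is the Bayes cross-entropy for predicting $y_i$ from $X_i$ alone. Both $\Lambda_\alpha$ and $\Lambda_{\rm raw}$ are of order $\Phi(-s)$.

**Theorem 1.** *There is $c_0>0$, depending only on $P,\gamma_0,\gamma_1,\kappa$, with the following property. Fix $\varepsilon\in(0,1)$ and $\alpha$, and put $K=\lfloor c_0\varepsilon\log N\rfloor$.*

*1. If $s^2\le(2-\varepsilon)\log N$, then w.h.p.*
$$\inf_{z\in\mathcal Z_K}L_\alpha(z)\ \ge\ (1-o(1))\,\Lambda_\alpha .$$
*In particular, no global score of order at most $K$ separates the two classes. If also $\min(1,s^2)\Delta/\log n\to\infty$, as is the case in [1], the infimum equals $(1+o(1))\Lambda_\alpha$, and a filter of order one reaches this value.*

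*2. If $s^2\ge(2+\varepsilon)\log N$, then w.h.p. the unfiltered features are linearly separable.*

The proof is in Appendix A. The infimum is taken after the graph, features and labels are drawn, so the bound applies to every training method. Since $\Delta^{K/4}$ exceeds every fixed power of $N$, it also applies to filters of arbitrary order with $\sum_k\|w_k\|\le N^{O(1)}$. Part 2 shows that the constant $2$ in part 1 is sharp.

**Corollary 1.** *Let $s^2\le(2-\varepsilon)\log N$. W.h.p., every $z\in\mathcal Z_K$ satisfies*
$$\frac{|\gamma_1|\,L(H_0,z)+\gamma_0\,L(H_1,z)}{\gamma_0+|\gamma_1|}\ \ge\ (1-o(1))\,\Lambda_{\rm raw}.$$
*Moreover, there is $c>0$ such that for each small fixed $\delta>0$, w.h.p. every $z\in\mathcal Z_K$ with $L(H_0,z)\le\delta\Lambda_{\rm raw}$ has $L(H_1,z)\ge c\log(1/\delta)\Lambda_{\rm raw}$.*

So any gain over the raw features on one pattern is paid for on the other. The effect that [1] found for one filter and one classifier holds throughout $\mathcal Z_K$.

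## 3 The Proposed Method

We now build a node-wise filter that needs no oracle. It uses the model parameters, as the classifier in [1] uses $\mu$ and $\nu$, but it sees no labels or patterns.

### 3.1 Expert Models

Let $w^*$ be the unit vector along $\nu-\mu$, or any unit vector if $\mu=\nu$. Put
$$\bar X=X-\tfrac12\mathbf 1(\mu+\nu)^\top,\qquad x=\sqrt d\,\bar Xw^* .$$
The experts are the two filters of [1], namely $S$ and $-S$. We apply them to centered features so that they can share the bias $0$. A gate $\epsilon\in\{\pm1\}^n$ produces the representation $\tilde X_i=\epsilon_i(S\bar X)_i$. The oracle gate is $+1$ on $H_0$ and $-1$ on $H_1$.

### 3.2 Gating Model

When $\gamma_0=-\gamma_1$, the two nodes in our introductory example have identically distributed rows. Their columns still differ, so the gate reads both.

For a square matrix $M$, the *spectral estimate* $(\tilde y,\tilde u)$ is defined as follows. The vector $\tilde y$ holds the signs of a top right singular vector of $M$. The number $\tilde u_j$ is the point of $\{\pm\gamma_0,\pm\gamma_1\}$ nearest to $(M\tilde y)_j/\Delta$. The gate has three steps.

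1. Compute $\tilde y$ for $A-\rho\mathbf 1\mathbf 1^\top$. Choose $y^{\rm ref}\in\{\pm\tilde y\}$ with $\langle y^{\rm ref},x\rangle\ge0$.
2. For each $i$, compute $(\tilde y,\tilde u)$ for the same matrix without row and column $i$. Negate both vectors if $\sum_{j\ne i}\tilde y_jy_j^{\rm ref}<0$. Let $\hat y_i$ be the first coordinate of a maximizer $(\sigma,h)\in\{\pm1\}\times\{0,1\}$ of
$$Q_i(\sigma,h)=s\sigma x_i+\sum_{j\ne i}a_{ij}\log(1+\gamma_h\sigma\tilde y_j)+\sum_{j\ne i}a_{ji}\log(1+\sigma\tilde u_j).$$
3. Set $\epsilon_i=\hat y_i\,\mathrm{sign}((Sx)_i)$.

The gate thus forms its own estimate of each label and selects the expert that agrees with it. It runs in polynomial time.

### 3.3 Analysis of Node-wise Filtering

Let $D_t(a,b)=1-\frac12\sum_\pm(1\pm a)^{1-t}(1\pm b)^t\ge 0$, and define
$$\mathcal I_{hh'}(t)=2t(1-t)s^2+\Delta\Big[D_t(\gamma_h,-\gamma_{h'})+\sum_{k=0}^1P_kD_t(\gamma_k,-\gamma_k)\Big],\qquad \mathcal I=\min_{h,h'}\max_{t\in[0,1]}\mathcal I_{hh'}(t).$$
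Taking $t=1/2$ gives
$$\mathcal I\ge \frac{s^2}{2}+J\Delta,\qquad J=\sum_kP_k\Big(1-\sqrt{1-\gamma_k^2}\Big)>0. \tag{1}$$
Equality holds when $\gamma_0=-\gamma_1$. In that case $J\Delta=\frac n2(\sqrt{p_0}-\sqrt{q_0})^2$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

*1. If $\mathcal I\ge(1+\varepsilon)\log n$, then w.h.p. one of the classifiers $\pm w^*$ separates the classes in the representation $\tilde X$. If $s\sqrt n\to\infty$, it is $w^*$. If $\min(1,s^2)\Delta/\log n\to\infty$, the gate w.h.p. equals the oracle gate at every node.*

*2. If $\mathcal I\le(1-\varepsilon)\log n$, every estimator based on $(A,X)$ w.h.p. differs from both $y$ and $-y$. If also $d\le n^{\varepsilon/4}$, every $d$-dimensional representation computed from $(A,X)$ is w.h.p. not linearly separable.*

The proof is in Appendix B. By (1), node-wise filtering succeeds for all $\mu,\nu$ once $\Delta\ge(1+\varepsilon)J^{-1}\log n$. Global filters need $s^2\ge(2-o(1))\log N$, however large the degree.

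Reading columns is not the source of this gap. Suppose $\gamma_0\ne-\gamma_1$ and $\min(1,s^2)\Delta/\log n\to\infty$. Then thresholding $|(Sx)_i|/s$ at $(\gamma_0+|\gamma_1|)/2$ already recovers every pattern, by (10) below.

## 4 Related Works

Baranwal et al. [7] analyzed separability after one graph convolution in the CSBM with a single pattern, and [8, 9] treat many convolutions in that model. Mao et al. [2] introduced the mixed model, asked whether one network can benefit all nodes, and bounded subgroup generalization for one-hop aggregation. Corollary 1 answers their question for global polynomial filters in the model of Definition 1.

The closest results to ours are the theorem of Han et al. [1] and its extension by Liu et al. [3] to unequal class sizes and degrees. That extension still assigns filters by the true patterns, and its theorem gives no lower bound for global filters. Chen et al. [10] bound the error of a given spectral filter in terms of its frequency response. Li et al. [11] bound the advantage of a node-wise mixing coefficient over a shared one, under a curvature assumption on the per-node risks. We know of no earlier result that determines the optimum over polynomial filters in the mixed CSBM.

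Our proof of part 1 of Theorem 1 uses standard tools: leave-out decoupling, symmetrization, random pairing and convex duality. Part 2 is a routine conic argument in the spirit of Candès and Sur [18], included to show sharpness.

Theorem 2 adapts established methods to the mixed model. Its exponent is a Chernoff–Hellinger divergence as in Abbe and Sandon [13], with a feature term as in [15, 16, 17]. The leave-one-out refinement follows Gao et al. [14]. Rossi et al. [12] showed the value of using both edge directions under heterophily.

## 5 Conclusion

In the mixed CSBM, a global filter can only trade loss between the two patterns, and we have determined that trade-off exactly. Node-wise filtering avoids it without an oracle, down to the information-theoretic threshold. Theorem 1 concerns linear classifiers and polynomials in $D^{-1}A$ in the directed model. It does not cover undirected variants, operators built from $A^\top$, or filters that have both order above $K$ and superpolynomially large coefficients.

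# Appendix

## A Proof of Theorem 1

Constants $c,C>0$ depend only on $P,\gamma_0,\gamma_1,\kappa$ and may change from line to line. The *type* of node $i$ is $(y_i,h_i)$. Write
$$\sqrt d\,\bar X=s\,y\,w^{*\top}+G,\qquad g=Gw^*,\qquad x=sy+g,\qquad m_i=y_ix_i .$$
The matrix $G$ is standard Gaussian and independent of the types and of $A$. So the $m_i$ are i.i.d. $N(s,1)$, also independent of the types and of $A$. W.h.p. $\|G\|\le3\sqrt n$.

Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{\mathbf 1,y\}$. It replaces each entry of a vector by its class average. Define
$$W=\sqrt\Delta\,S(I-\Pi),\qquad u=Sy,\qquad \bar u_i=\gamma_{h_i}y_i,\qquad \bar A=\rho(\mathbf 1\mathbf 1^\top+\bar uy^\top).$$
Then $\bar A$ is the mean of $A$ given the types. Let $n_\pm$ be the class sizes, and let $d_i^\pm$ be the number of out-neighbors of $i$ in class $\pm1$.

### A.1 Properties of the graph

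**Lemma 1.** *The following hold w.h.p.*

*(a) Each type $(\sigma,h)$ has $nP_h/2+O(n^{2/3})$ nodes, $\min_id_i\ge c\Delta$, and $\|u-\bar u\|=o(\sqrt n)$. At least $n/2$ nodes are regular, meaning that $d_i\le2\Delta$ and $c\Delta\le d_i^\pm\le n_\pm-c\Delta$.*

*(b) $\|A-\bar A\|\le C\sqrt\Delta$, and $\|W\|\le C_0$ for a constant $C_0\ge1$.*

*Proof.* The type counts follow from Chebyshev's inequality. Given such types, each $d_i$ has mean $(1+o(1))\Delta$. The Chernoff bound gives
$$\mathbb P(d_i\le c\Delta)\le e^{-\Delta(1-c\log(e/c)-o(1))}=o(1/n)$$
for small $c$.

Theorem 5.2 of [19] concerns an undirected graph on $n$ nodes with independent edges. If $n\max p_{ij}\le\Delta'$ and $\Delta'\ge c\log n$, its adjacency matrix is w.h.p. within $C\sqrt{\Delta'}$ of its mean in spectral norm. We apply it to the bipartite graph with biadjacency matrix $A$ to bound $\|A-\bar A\|$. Since $\bar A(I-\Pi)=0$, we have $W=\sqrt\Delta D^{-1}(A-\bar A)(I-\Pi)$. This gives (b).

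Next, $d_i(u_i-\bar u_i)=(Ay)_i-\bar u_i(A\mathbf 1)_i$. With $\bar A$ in place of $A$, the right side equals $\rho(1-\bar u_i^2)\langle\mathbf 1,y\rangle=O(\Delta n^{-1/3})$. Hence $\|u-\bar u\|\le C(\sqrt{n/\Delta}+n^{1/6})$.

Finally, apply $A-\bar A$ to the two class indicators. All but $O(n/\sqrt\Delta)$ nodes have both $d_i^\pm$ within $\Delta^{3/4}$ of their means. These means lie in $[c\Delta,(1-\kappa)n_\pm]$, so those nodes are regular. ∎

Let $\mathcal F$ be generated by the types and all $d_i^\pm$. Through the end of A.2 we condition on an outcome of $\mathcal F$ satisfying (a). Then $u\in[-1,1]^n$ is deterministic and the rows of $A$ are independent. Row $i$ selects independent uniform subsets of sizes $d_i^\pm$ from the two classes. We put $\mathcal E=\{\|W\|\le C_0\}$. By Lemma 1, it suffices to bound failure probabilities on $\mathcal E$.

**Lemma 2.** *For deterministic $v\in\mathbb R^n$, we have $\mathbb EW_iv=0$ and $\mathbb E(W_iv)^2\le C\|v\|^2/n$. If $i$ is regular, then $\mathbb E|W_iv|\ge c\|(I-\Pi)v\|_1/n$.*

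*Proof.* We may assume $\Pi v=0$. Then $W_iv$ is $\sqrt\Delta/d_i$ times the sum of two independent samples without replacement from centered populations. Its mean is zero. Its variance is at most $(\Delta/d_i^2)\sum_\pm d_i^\pm\|v\|^2/n_\pm\le C\|v\|^2/n$.

For the lower bound, fix a class and put $r=\min(d_i^\pm,n_\pm-d_i^\pm)\ge c\Delta$. Generate the subset by drawing $r$ disjoint random pairs $(j_l,j_l')$, choosing one member of each pair by a fair coin, and adding $d_i^\pm-r$ random nodes outside the pairs. Given everything except the coins, the sum is a constant plus $\frac12\sum_l\pm(v_{j_l}-v_{j_l'})$. By symmetry and Khintchine's inequality, its mean absolute value is at least
$$c\Big(\sum_l(v_{j_l}-v_{j'_l})^2\Big)^{1/2}\ge cr^{-1/2}\sum_l|v_{j_l}-v_{j'_l}| .$$
The mean of $|v_{j_l}-v_{j_l'}|$ is at least its value for two independent draws. By Jensen's inequality, that value is at least the class average of $|v_j|$. Multiply by $\sqrt\Delta/d_i\ge1/(2\sqrt\Delta)$ and take the better class. ∎

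### A.2 Proof of part 1 of Theorem 1

We first show that $W$ acts on the vectors $f(W)v$ as an independent copy of $W$ would (Lemma 3). We then express global scores through $W$ and show that this parametrization is well conditioned (Lemmas 4 and 5). This yields test vectors that are almost orthogonal to all global scores (Lemma 6), and convexity completes the proof.

No constant $C$ depends on $c_0$. We choose $c_0$ so small that each of the finitely many factors $C^K$ below is at most $N^{\varepsilon/24}$. Fixed powers of $K$, $1+s$ and $\log N$ are eventually at most $2^K$, and we absorb them into $C^K$. By Markov's inequality, bounds in expectation on $O(K)$ nonnegative variables hold simultaneously w.h.p. after multiplication by $2^K$.

Put $\pi_s=\Phi(-s)$. Standard Gaussian tail estimates and the hypothesis on $s$ give, for large $n$,
$$\pi_s\asymp\frac{e^{-s^2/2}}{1+s},\qquad \pi_s\ge N^{-1+\varepsilon/3},\qquad \mathbb Em_-\asymp\frac{\pi_s}{1+s},\qquad \mathbb Em_+\asymp1+s. \tag{2}$$
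Let $\mathcal P$ be the set of polynomials of degree at most $K$ whose coefficients have $\ell_1$ norm at most one.

**Lemma 3 (decoupling).** *Fix $v,\zeta\in[-1,1]^n$ and put $\eta=C^Kn^{-1/6}$. W.h.p., for all $f\in\mathcal P$,*
$$|\langle\zeta,Wf(W)v\rangle|\le n\eta,\qquad \|Wf(W)v\|_1\ge c\|(I-\Pi)f(W)v\|_1-n\eta. \tag{3}$$
*The failure probability is bounded uniformly in $v,\zeta$. Also, w.h.p.,*
$$\sum_i|(W^k)_{ii}|\le C^K\sqrt n\qquad(1\le k\le K). \tag{4}$$

*Proof.* Let $\phi_i$ be 1-Lipschitz functions with $\phi_i(0)=0$. For deterministic $v'$, put $\bar\phi_i(v')=\mathbb E\phi_i(W_iv')$. By Lemma 2, $\bar\phi_i$ is $C/\sqrt n$-Lipschitz. We claim that
$$\mathbb E\,\mathbf 1_{\mathcal E}\sup_{f\in\mathcal P}\Big|\sum_i\big[\phi_i(W_if(W)v)-\bar\phi_i(f(W)v)\big]\Big|\le C^Kn^{5/6}. \tag{5}$$
The choices $\phi_i(t)=\zeta_it$ and $\phi_i(t)=|t|$, together with Lemma 2, then give (3).

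Partition the nodes into blocks $T$ with $n^{1/3}\le|T|\le3n^{1/3}$. Let $I_T$ be the coordinate projection, and put $W'=(I-I_T)W$. The matrix $W'$ is independent of the rows in $T$, and $\mathcal E$ implies $\mathcal E'=\{\|W'\|\le C_0\}$. Telescoping gives
$$W^k-W'^k=\sum_{j<k}W'^jI_TW^{k-j}. \tag{6}$$
Define
$$Y_T=\sum_{k\le K}\|I_TW^kv\|,\qquad F_T=\sum_{j<K}\|I_TWW'^jI_T\|_F .$$
On $\mathcal E$ we have $\sum_TY_T^2\le C^Kn$. Lemma 2, applied to each entry given $W'$, shows that $\mathbb E\mathbf 1_{\mathcal E'}F_T^2\le C^K|T|^2/n$.

By (6), on $\mathcal E$ the vector $\delta=f(W)v-f(W')v$ satisfies $\|\delta\|\le C^KY_T$ and $\|I_TW\delta\|\le F_TY_T$. Replacing $f(W)$ by $f(W')$ in the terms $i\in T$ of (5) therefore costs at most
$$\sqrt{|T|}\,F_TY_T+C^K|T|\,Y_T/\sqrt n .$$
There are at most $n^{2/3}$ blocks. By Cauchy–Schwarz, the expected total cost on $\mathcal E$ is at most
$$C^K\big(n^{1/6}\cdot n^{1/6}\cdot n^{1/2}+n^{-1/6}\cdot n^{1/3}\cdot n^{1/2}\big)\le C^Kn^{5/6}.$$

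After the replacement, the terms in one block are independent and centered given $W'$. We use symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12]. For independent processes $Z_i(f)$ and independent random signs $\sigma_i$, they give
$$\mathbb E\sup_f\Big|\sum_i\big[\phi_i(Z_i(f))-\mathbb E\phi_i(Z_i(f))\big]\Big|\le4\,\mathbb E\sup_f\Big|\sum_i\sigma_iZ_i(f)\Big| .$$
Take $Z_i(f)=W_if(W')v$ for $i\in T$. On $\mathcal E'$ the right side is at most $4\sum_{k\le K}\mathbb E|\sum_{i\in T}\sigma_iW_iW'^kv|\le C^K\sqrt{|T|}$. Summing over the blocks proves (5).

For (4), take $T=\{i\}$ in (6), and let $e_i$ be the $i$-th basis vector. Then
$$(W^k)_{ii}=\sum_{j<k}(W_iW'^je_i)\,(W^{k-1-j})_{ii}.$$
On $\mathcal E$ each second factor is at most $C_0^K$ in absolute value. By Lemma 2, $\mathbb E\mathbf 1_{\mathcal E'}|W_iW'^je_i|\le C^K/\sqrt n$. Sum over $i$ and $j$. ∎

For $\theta=(b,(w_k,a_k)_{k=0}^K)$, define
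$$|\theta|=|b|+\sum_k(\|w_k\|+|a_k|),\qquad z_\theta=b\mathbf 1+s\langle w^*,w_0\rangle y+\sum_{k=0}^KW^k(Gw_k+a_ku).$$

**Lemma 4.** *W.h.p., every $z\in\mathcal Z_K$ equals $z_\theta+r$ for some $\theta$ and some $r$ with $\|r\|_1\le nN^{-3}$.*

*Proof.* Let $B=W/\sqrt\Delta$. For any $v$, write $\Pi v=\beta'\mathbf 1+\beta y$, where $|\beta|\le\|v\|_\infty$. Then $Sv=Bv+\beta'\mathbf 1+\beta u$. Since $B\mathbf 1=0$ and $\|Sv\|_\infty\le\|v\|_\infty$, induction gives
$$S^kv=B^kv+\beta'\mathbf 1+\sum_{j<k}\beta_jB^ju$$
for some $\beta'$ and some $|\beta_j|\le\|v\|_\infty$.

Replacing $X$ by $\bar X$ changes only the bias, so we apply this identity to $v=\bar Xw_k$. Because $By=0$, the terms with a power of $B$ at most $K$ form a vector $z_\theta$ after the coefficients are rescaled. The rest is $r=\sum_{k>K}B^kv_k$, where
$$\|v_k\|_\infty\le\Delta^{K/4}\max_i\|\bar X_i\|\le\Delta^{K/4}(s+3\sqrt N)\le\Delta^{K/4}N .$$
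Thus $\|r\|_1\le nN(C_0\Delta^{-1/4})^K$. This is at most $nN^{-3}$ for large $n$, since $\Delta\to\infty$. ∎

**Lemma 5.** *W.h.p., $\|z_\theta\|_1\ge C^{-K}n|\theta|$ for all $\theta$.*

*Proof. Step 1: one input vector.* Fix $v\in[-1,1]^n$ such that the Gram matrix of $\mathbf 1,y,v$ has least eigenvalue at least $cn$. We show that w.h.p., for all coefficients,
$$\Big\|b\mathbf 1+ty+\sum_{k\le K}a_kW^kv\Big\|_1\ge C^{-K}n\Big(|b|+|t|+\sum_k|a_k|\Big). \tag{7}$$
Normalize the last bracket to one. Put $v_k=\sum_{j\ge k}a_jW^{j-k}v$, with $v_{K+1}=0$. Let $z^{(0)}=b\mathbf 1+ty+v_0$, and $z^{(k)}=(I-\Pi)v_k$ for $k\ge1$. Each of these has the form
$$z^{(k)}=b_k\mathbf 1+t_ky+a_kv+Wv_{k+1}.$$
Take inner products with $\mathbf 1,y,v$ and use the first bound in (3). This gives
$$n(|b_k|+|t_k|+|a_k|)\le C(\|z^{(k)}\|_1+n\eta).$$
By the triangle inequality, $\|Wv_{k+1}\|_1$ obeys a bound of the same form. The second bound in (3) then gives $\|z^{(k+1)}\|_1\le C(\|z^{(k)}\|_1+n\eta)$. Iterating and summing over $k$ yields $n\le C^K(\|z^{(0)}\|_1+n\eta)$. Since $C^K\eta\to0$, (7) follows.

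The Gram condition holds for $v=u$, by Lemma 1(a) and $\gamma_0\ne\gamma_1$. It also holds w.h.p. for an independent uniform sign vector $v$. By Fubini's theorem, w.h.p. $W$ is such that (7) holds for at least half of all sign vectors. For such $W$ and all $(a_k)$,
$$\Big\|\sum_ka_kW^k\Big\|_F^2=\mathbb E_v\Big\|\sum_ka_kW^kv\Big\|^2\ge C^{-K}n\sum_ka_k^2. \tag{8}$$

*Step 2: the mean over $G$.* Fix $W$ satisfying $\mathcal E$, (8), and (7) for $v=u$. Write $z_\theta=z'+z''$, where $z''=\sum_kW^kGw_k$. The entries of $z''$ are centered Gaussians with standard deviations $\tau_i\le C_0^K\sum_k\|w_k\|$. Applying (8) to each feature coordinate gives $\sum_i\tau_i^2\ge C^{-K}n\sum_k\|w_k\|^2$. Hence
$$\mathbb E\|z''\|_1\ge c\sum_i\tau_i\ge C^{-K}n\sum_k\|w_k\| .$$
Jensen's inequality gives $\mathbb E\|z_\theta\|_1\ge\|z'\|_1$. The symmetry of $z''$ gives $\mathbb E\|z_\theta\|_1\ge\mathbb E\|z''\|_1$. With (7) for $z'$, we obtain $\mathbb E\|z_\theta\|_1\ge C^{-K}n|\theta|$.

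*Step 3: uniformity.* For $|\theta|=1$, the map $G\mapsto\|z_\theta\|_1$ is $C_0^K\sqrt n$-Lipschitz. By Gaussian concentration, it falls below half its mean with probability at most $\exp(-C^{-K}n)$.

On $\{\|G\|\le3\sqrt n\}$ we have $\|z_\theta-z_{\theta'}\|_1\le C^Kn|\theta-\theta'|$. So it suffices to treat a $C^{-K}$-net of $\{|\theta|=1\}$, for a large enough $C$. The dimension is $(K+1)(d+1)+1$, so there is such a net with at most $\exp(CK^2d)$ points. The union bound succeeds because $K^2d=o(C^{-K}n)$. ∎

Put $\hat\gamma_h=|H_h|^{-1}\sum_{i\in H_h}y_iu_i$. By Lemma 1(a), $\hat\gamma_h=\gamma_h+o(1)$. Call a pair of functions $\psi_0,\psi_1:\mathbb R\to[0,1]$, which may depend on $\mathcal F$, *balanced* if
$$\sum_h\mathbb E[m\psi_h(m)]=0,\qquad\sum_h\hat\gamma_h\,\mathbb E\psi_h(m)=0,\qquad \mathbb E\psi_h(m)\le C\pi_s .$$
Define $T_\psi(z)=\sum_h|H_h|^{-1}\sum_{i\in H_h}\psi_h(m_i)\,y_iz_i$.

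**Lemma 6.** *For each balanced pair, w.h.p. all $z\in\mathcal Z_K$ satisfy*
$$|T_\psi(z)|\le\pi_sN^{-\varepsilon/8}\big(1+\|z\|_1/n\big).$$

*Proof.* Put $\xi_i=(n/|H_{h_i}|)\,y_i\psi_{h_i}(m_i)$, so that $T_\psi(z)=\langle\xi,z\rangle/n$. The mean $\bar\xi=\mathbb E[\xi\mid\mathcal F]$ has entries $O(\pi_s)$. Splitting at $g_i^2=4\log N$ and using (2) gives
$$\mathbb E\big[(|\xi_i|+\xi_i^2)(1+g_i^2)\big]\le C^K\pi_s .$$
Let $G'=G-gw^{*\top}$, which is independent of $(g,A)$. Then
$$z_\theta=b\mathbf 1+\langle w^*,w_0\rangle x+\sum_{k\ge0}a_kW^ku+\sum_{k\ge1}\langle w^*,w_k\rangle W^kg+\sum_{k\ge0}W^kG'w_k .$$
Fix $W$ satisfying $\mathcal E$, (4), and (3) for $v=u$ and $\zeta=\bar\xi/(C\pi_s)$. We bound the inner product of $\xi$ with each term.

- For $v\in\{\mathbf 1,x,u\}$ or $v=W^ku$, the sum $\langle\xi,v\rangle$ has independent terms and variance at most $C^Kn\pi_s$. By balance, its mean is zero for $v=x$ and $v=u$. The mean is $O(\pi_sn^{2/3})$ for $v=\mathbf 1$. By (3), it is $O(\pi_sn\eta)$ for $v=W^ku$ with $k\ge1$.
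- For $M=W^k$ with $k\ge1$, write
$$\langle\xi,Mg\rangle=\sum_iM_{ii}\xi_ig_i+\sum_{i\ne j}M_{ij}\bar\xi_ig_j+\sum_{i\ne j}M_{ij}(\xi_i-\bar\xi_i)g_j .$$
By (4), the first sum has mean absolute value at most $C^K\pi_s\sqrt n$. The second is centered, with variance at most $4\|M\|^2\|\bar\xi\|^2\le C^Kn\pi_s$. In the third, terms from distinct unordered pairs are orthogonal. Its second moment is therefore at most $C\pi_s\|M\|_F^2\le C^Kn\pi_s$.
- Finally, $\mathbb E\|G'^\top(W^k)^\top\xi\|^2\le dC_0^{2k}\,\mathbb E\|\xi\|^2\le C^Kdn\pi_s$.

Hence w.h.p., simultaneously for all $\theta$,
$$|T_\psi(z_\theta)|\le C^K\pi_s\big((N\pi_s)^{-1/2}+n^{-1/6}\big)|\theta|\le C^K\pi_sN^{-\varepsilon/6}\,\|z_\theta\|_1/n .$$
The last step uses (2) and Lemma 5. Now apply Lemma 4, noting that $|T_\psi(r)|\le CN^{-3}$. ∎

**The scalar problem.** Since $|\ell'|\le\ell$, we have
$$\ell(v+v')\le e^{|v'|}\ell(v). \tag{9}$$
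Let $\varphi$ be the standard normal density. Then $\Lambda_{\rm raw}=e^{-s^2/2}\int\ell(2sv)e^{sv}\varphi(v)\,dv$. The function $v\mapsto\ell(2v)e^v$ is bounded and integrable, so $\Lambda_\alpha\le\Lambda_{\rm raw}\le C\pi_s$.

For all $t,a$ we also have
$$\mathbb E\ell(tm+a)\ge\pi_s\ell(a),\qquad \mathbb E\ell(tm+a)\ge e^{-|a|}\,|t|\,\mathbb Em_- .$$
The first bound holds because $\mathbb P(tm\le0)\ge\pi_s$. The second follows from (9) and $\ell(v)\ge v_-$.

From now on, implied constants may depend on $\alpha$. Since $\gamma_0$ and $\gamma_1$ have opposite signs, these bounds show that $\Lambda_\alpha\asymp\pi_s$ and that the minimum is attained. They also show that every minimizer has $|a|=O(1)$ and $|t|=O(1+s)$. The same holds for the value $\hat\Lambda$ of the problem with $\hat\gamma_h$ in place of $\gamma_h$. By (9), $\hat\Lambda=(1+o(1))\Lambda_\alpha$.

**Scores with small loss have small norm.** Let $\beta=\mathbb Em_-/\mathbb Em_+\asymp\pi_s/(1+s)^2$. Let $\chi$ equal $1$ on the negative half-line and $\beta$ elsewhere. The pair $\psi=(|\hat\gamma_1|\chi,\ \hat\gamma_0\chi)$ is balanced. Since $\chi(m)v\ge\beta|v|-2\ell(v)$ for all $m,v$,
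$$T_\psi(z)\ge c\beta\|z\|_1/n-2L(H_0,z)-2L(H_1,z).$$
We have $\pi_sN^{-\varepsilon/8}=o(\beta)$. So Lemma 6 implies that w.h.p. every $z\in\mathcal Z_K$ with $L_\alpha(z)\le\Lambda_\alpha$ has $\|z\|_1/n=O(\pi_s/\beta)=O(\log N)$.

**The lower bound.** Let $(\hat t,\hat a)$ attain $\hat\Lambda$. Put $r_h(m)=-\ell'(\hat tm+\hat a\hat\gamma_h)\in(0,1)$ and $\psi_h=\alpha_hr_h$. The first-order conditions are exactly the two balance equations. Also $\sum_h\mathbb E\psi_h\le\hat\Lambda\le C\pi_s$, so this pair is balanced.

Let $\mathrm{Ent}$ be the binary entropy in nats. By convexity, $\ell(v)\ge\mathrm{Ent}(r)-rv$, with equality at $r=-\ell'(v)$. Therefore
$$L_\alpha(z)\ge U-T_\psi(z),\qquad U=\sum_h\frac{\alpha_h}{|H_h|}\sum_{i\in H_h}\mathrm{Ent}(r_h(m_i)).$$
The equality case and the balance equations give $\mathbb EU=\hat\Lambda$. The entropies are independent and lie in $[0,\log2]$, so $\mathrm{Var}\,U=O(\pi_s/n)=o(\pi_s^2)$. Thus $U=(1+o(1))\Lambda_\alpha$ w.h.p.

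If $L_\alpha(z)\le\Lambda_\alpha$, Lemma 6 and the norm bound give $|T_\psi(z)|=O(\pi_sN^{-\varepsilon/8}\log N)=o(\Lambda_\alpha)$. This proves the lower bound.

If a score of order at most $K$ separated the classes, its large multiples would lie in $\mathcal Z_K$ and have loss tending to zero. So w.h.p. there is no such score.

**The upper bound.** We drop the conditioning on $\mathcal F$ and suppose that $\min(1,s^2)\Delta/\log n\to\infty$. Chernoff bounds give $\|u-\bar u\|_\infty=o(1)$ w.h.p. Given $A$, we have $(Sg)_i\sim N(0,1/d_i)$. Since $Sx=su+Sg$, w.h.p.
$$\|Sx/s-\bar u\|_\infty=o(1). \tag{10}$$
This step needs no upper bound on $s$.

Let $(t,a)$ attain $\Lambda_\alpha$, and take the first-order score $z=tx+(a/s)Sx$. By (9), (10) and $a=O(1)$, uniformly in $i$,
$$\ell(y_iz_i)=(1+o(1))\,\ell(tm_i+a\gamma_{h_i}).$$
Splitting at $g_i^2=4\log N$ shows that the variables on the right have second moment $O(\pi_s\log N)=o(n\pi_s^2)$. Chebyshev's inequality gives $L_\alpha(z)=(1+o(1))\Lambda_\alpha$ w.h.p. ∎

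### A.3 Proof of part 2 of Theorem 1

If $d\le n^{\varepsilon/4}$, then $s^2/2\ge(1+\varepsilon/8)\log n$, so w.h.p. all $m_i>0$. We may therefore assume $d\to\infty$.

Write $\mathbf m=(m_i)_i$. Let column $i$ of $\Gamma\in\mathbb R^{(d-1)\times n}$ hold the coordinates of $y_iG_i$ orthogonal to $w^*$. This matrix is standard Gaussian and independent of $\mathbf m$. If the data are not separable, Gordan's alternative gives a point of
$$\mathcal A=\{v\ge0:\|v\|=1,\ \langle v,\mathbf m\rangle=0\}$$
in the kernel of $\Gamma$. We may assume that $\mathcal A$ is nonempty.

Let $\zeta\sim N(0,I_n)$ and $\mathsf w=\mathbb E_\zeta\sup_{v\in\mathcal A}\langle v,\zeta\rangle$. Gordon's theorem [21] states that $\min_{v\in\mathcal A}\|\Gamma v\|\ge\sqrt{d-2}-\mathsf w-t$ with probability at least $1-e^{-t^2/2}$.

For any $\tau>0$, we have $\mathsf w\le\mathbb E_\zeta\|(\zeta-\tau\mathbf m)_+\|$, and
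$$\mathbb E\|(\zeta-\tau\mathbf m)_+\|^2\le n(1+\tau^2)\exp\Big(-\frac{\tau^2s^2}{2(1+\tau^2)}\Big).$$
Fix $\tau$ with $(1+\varepsilon/2)\tau^2>1+\tau^2$. The right side is then $o(n/N)=o(d)$. So $\mathsf w=o(\sqrt d)$ w.h.p., and w.h.p. the kernel misses $\mathcal A$. ∎

### A.4 Proof of Corollary 1

Take $\alpha$ proportional to $(|\gamma_1|,\gamma_0)$, so that $\sum_h\alpha_h\gamma_h=0$. By Jensen's inequality, $a=0$ is optimal. Since $2sx_i$ is the log-odds of $y_i$ given $X_i$, the value $t=2s$ is optimal. Hence $\Lambda_\alpha=\Lambda_{\rm raw}$, which proves the first claim.

For the second claim, take $\alpha=(1-\delta,\delta)$. Then
$$\Lambda_\alpha\ge\pi_s\min_a\big[(1-\delta)\ell(a\gamma_0)+\delta\ell(a\gamma_1)\big].$$
If $a\ge\frac12\log(1/\delta)$, the second term is at least $\frac12|\gamma_1|\delta\log(1/\delta)$. Otherwise the first term is at least $c\sqrt\delta$. So $\Lambda_\alpha\ge c\delta\log(1/\delta)\Lambda_{\rm raw}$. Apply Theorem 1, subtract the contribution of $H_0$, and divide by $\delta$. ∎

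## B Proof of Theorem 2

### B.1 Proof of part 1 of Theorem 2

Condition on types with the counts given in Lemma 1(a).

**Ideal scores.** Let $Q_i^*$ be $Q_i$ with the true $(y,\bar u)$ in place of $(\tilde y,\tilde u)$. By symmetry, consider a node of type $(1,h)$. Its feature satisfies $\mathbb Ee^{-2tsx_i}=e^{-2t(1-t)s^2}$. For $Z\sim\mathrm{Ber}(\rho a)$,
$$\mathbb E(b/a)^{tZ}\le\exp\big(\rho(a^{1-t}b^t-a)\big).$$
Multiplying over the independent entries of row and column $i$ gives
$$\mathbb E\exp\big(t[Q_i^*(-1,h')-Q_i^*(1,h)]\big)\le\exp\big(-\mathcal I_{hh'}(t)+o(\Delta)\big).$$
Put $\delta=J\varepsilon/4$, so that $\delta\Delta\le\varepsilon\mathcal I/4$ by (1). By Markov's inequality, the difference in square brackets exceeds $-\delta\Delta$ with probability at most $e^{-(1-\varepsilon/4-o(1))\mathcal I}=o(1/n)$. So w.h.p.
$$Q_i^*(y_i,h_i)\ge\max_{h'}Q_i^*(-y_i,h')+\delta\Delta\qquad\text{for all }i. \tag{11}$$

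**Spectral estimates.** On the event of Lemma 1(b), each matrix used by the gate is the corresponding submatrix of $\rho\bar uy^\top$ plus noise of norm at most $C\sqrt\Delta$. The rank-one part has singular value at least $c\Delta$. By Wedin's theorem [22], the top right singular vector moves, up to sign, by at most a constant times the ratio of these two numbers.

So for some sign $\sigma$, the vector $\tilde y$ differs from $\sigma y$ in $O(n/\Delta)$ places. It follows that $\|M\tilde y/\Delta-\sigma\bar u\|^2=O(n/\Delta)$. Hence $\tilde u$ differs from $\sigma\bar u$ in $O(n/\Delta)$ places. After alignment, all estimates have the same sign $\sigma$ as $y^{\rm ref}$.

Let $E_i$ be the set of errors of the estimate for node $i$, taken with its better sign. It is independent of row and column $i$. When $|E_i|\le Cn/\Delta$, the number of edges between $i$ and $E_i$ is a sum of independent indicators with mean at most $C$. For fixed $\delta'>0$, it exceeds $\delta'\Delta$ with probability at most $(eC/(\delta'\Delta))^{\delta'\Delta}=o(1/n)$. Each such edge changes a score by at most $C$. So w.h.p. the estimation errors change every score by less than $\delta\Delta/3$.

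**The global sign.** The estimate in step 1 is independent of $g$, so $\langle\tilde y,x\rangle=s\langle\tilde y,y\rangle+N(0,n)$. If $s\sqrt n\to\infty$, then $\sigma=1$ w.h.p. Whenever $\sigma=1$, (11) gives $\hat y=y$.

It remains to treat $\sigma=-1$ with $s\le n^{-1/4}$. Then $\max_is|x_i|=o(1)$ w.h.p., so the feature term is negligible and (11) gives $\hat y=-y$.

In both cases $\sqrt d\,\langle\tilde X_i,w^*\rangle=\hat y_i|(Sx)_i|$. This is almost surely nonzero when $d_i>0$, so $\sigma w^*$ separates the classes. If $\min(1,s^2)\Delta/\log n\to\infty$, then $s\sqrt n\to\infty$, and (10) gives $\epsilon_i=\mathrm{sign}(\gamma_{h_i})$ for all $i$. ∎

### B.2 Proof of part 2 of Theorem 2

By (1), $\Delta=\Theta(\log n)$ and $s^2=O(\log n)$. Let $T$ be the first $\lfloor n^{1-\varepsilon/2}\rfloor$ nodes. Reveal the types outside $T$, and assume that their frequencies are typical. For $i\in T$, put
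$$O_i=\big(x_i,(a_{ij},a_{ji})_{j\notin T}\big),\qquad \delta_i=\min_\sigma\mathbb P(y_i=\sigma\mid O_i).$$
The $\delta_i$ are i.i.d. and lie in $[0,1/2]$.

**Many nodes are ambiguous.** Let $(h,h')$ attain $\mathcal I$. Let $f,f'$ be the densities of $O_i$ under the types $(1,h)$ and $(-1,h')$. Expanding each Bernoulli factor to first order in $\rho$ gives, uniformly in $t\in[0,1]$,
$$-\log\int f^{1-t}f'^t=\mathcal I_{hh'}(t)+o(\log n).$$
The left side vanishes at $0$ and $1$ and is positive between them. Let $t$ be its maximizer. Under the density proportional to $f^{1-t}f'^t$, the variable $\log(f'/f)$ then has mean zero. It is a sum of independent terms with total variance $O(s^2+\Delta)=O(\log n)$.

Since $\min(f,f')\ge f^{1-t}f'^te^{-|\log(f'/f)|}$, Jensen's inequality gives
$$\mathbb E\delta_i\ge c\int\min(f,f')\ge e^{-\mathcal I-o(\log n)}.$$
Thus $|T|\,\mathbb E\delta_i\ge n^{\varepsilon/2-o(1)}$.

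Let $T_0$ be the set of nodes in $T$ with no edge to or from $T$. Given the types and all $O_i$, a node of $T$ lies outside $T_0$ with probability at most $4\rho|T|=o(1)$. Apply Chebyshev's inequality to $\sum_T\delta_i$ and Markov's inequality to $\sum_{T\setminus T_0}\delta_i$. This shows that $\sum_{i\in T_0}\delta_i\ge n^{\varepsilon/3}$ w.h.p.

**No labeling is likely.** For $i\in T_0$, condition on $(A,X)$ and all other types. The posterior of the type of $i$ is its posterior given $O_i$, reweighted by the probability that $i$ has no edges inside $T$. That weight lies in $[1/2,1]$. So each label of $i$ has conditional probability at least $\delta_i/2$.

By the chain rule, w.h.p. every labeling has posterior probability at most
$$\prod_{i\in T_0}(1-\delta_i/2)\le\exp(-n^{\varepsilon/3}/2).$$
This proves the first claim.

By Sauer's lemma, $n$ points in $\mathbb R^d$ admit at most $(n+1)^{d+1}$ linearly separable labelings. For $d\le n^{\varepsilon/4}$, their total posterior probability is $o(1)$. This proves the second claim. ∎
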